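# The Optimal Trade-off between Equivariance Error and Filter Accuracy for Convolutions with Finitely Many Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Zhao, Xu and Meng proved that point-sampled $p\times p$ rotation equivariant convolutions with mesh size $h$ have equivariance error $O(p^2h^2)$ when images and filters have two bounded derivatives. We show that a different filter basis gives a higher order, and we determine the best possible one. Consider $t\notin\{1,2,4\}$ equally spaced orientations, with $p$ odd or $t$ a power of two. Let $2D$ be the Euler totient of $\operatorname{lcm}(4,t)$, and put $\kappa=1/(D-1)$. For any $1\le q\le p$, the proposed filters have error $O(p^2h^2q^{-\kappa})$ under these $t$ rotations, in input, intermediate and output layers, without any smoothness of the filter. The price is that they reproduce the continuous convolution with relative accuracy $O((qh)^2)$. This trade-off is optimal. For every fixed nonzero filter of fixed physical radius, the least worst-case relative equivariance error at accuracy $\varepsilon$ has order $h^{2+\kappa}\varepsilon^{-\kappa/2}$, for $h^2\lesssim\varepsilon\ll1$. With 8 or 12 orientations and odd $p$, convergent discretizations therefore reach every order below three, and none reaches three. For the remaining even sizes, order two is optimal. Constants depend on $t$, and the gain in order concerns large $p$.

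## 1 Introduction

The local patterns of an image occur at many positions and in many orientations. Convolutional neural networks (CNNs) share their weights across positions, and group equivariant CNNs [2] also share them across orientations. Quarter turns preserve the pixel grid, so this sharing is exact for them. Other rotations do not preserve it.

Filter parametrization is the usual way to handle other rotations [1], [3], [4]. One learns a function $\varphi$ on the plane as a combination of basis functions, rotates it, and samples each rotated copy. The resulting layer is only approximately equivariant.

The main theorem of Xie et al. [1] bounds the error. Suppose that an image, its gradient and its Hessian are bounded by $F_1,G_1,H_1$. Suppose that the filter has corresponding bounds $F_2,G_2,H_2$ and vanishes outside the disc of radius $R=(p+1)h/2$. Then the equivariance error of the input layer is at most

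$$\tfrac12\,(F_1H_2+F_2H_1+2G_1G_2)\,(p+1)^2h^2. \tag{1}$$

With $t$ orientations, the bound for the intermediate and output layers is $t$ times larger. A layer sums about $p^2$ terms, so (1) is a relative error of order $h^2$.

Two questions remain. First, (1) contains derivatives of the filter, and $H_2$ can be as large as $F_2h^{-2}$ for filters with detail at the pixel scale. Second, (1) does not say whether second order is a limit of the square grid or only of the sampling rule. This paper answers both questions for $t\notin\{1,2,4\}$ equally spaced orientations. Its contributions are as follows.

1) We construct a filter basis with a spacing parameter $q\in[1,p]$ for which (1) becomes

$$C\,F_2H_1\,(p+1)^2h^2\,q^{-\kappa}, \tag{2}$$

where $C$ depends only on $t$ (Theorem 1). The exponent $\kappa$, defined in (3), is positive when $p$ is odd or $t$ is a power of two. The layers and the filter size are unchanged, and four of the six bounds assumed in [1] are no longer needed. The filters approximate the continuous convolution with relative error $O((qh)^2)$. The theorem covers every integer order $k\ge1$ of image smoothness.

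2) We prove a matching lower bound for all discrete filters, with no restriction on the signs or sizes of their weights (Theorem 2). It holds for each fixed nonzero continuous filter as the mesh is refined. It also shows that point sampling of a $C^2$ filter has order exactly two, so the change of basis is necessary. We then find the least error of an $N$-parameter linear family of filters (Theorem 3).

3) We extend the upper bound to networks of fixed depth whose activation and its derivative are Lipschitz. For ReLU we obtain the version for Lipschitz images, and we give an obstruction to going beyond second order.

Section 2 reviews earlier work. Section 3 constructs the filters, and Section 4 states the error bounds. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Related Work and Prior Knowledge

### 2.1 Equivariant CNNs and Their Error Analysis

Shen et al. [5] proved an $O(h^2)$ equivariance error for layers built from differential operators, and Xie et al. [1] proved (1) for parametrized filters. Fu et al. [6] gave a bound $C_1h^2+C_2ph/t$ for multi-layer networks and arbitrary angles. Tan et al. [7] extended the analysis to learnable transformation groups. We know of no earlier bound of order higher than two on $C^2$ images, and of no lower bound over all discretizations. Unlike [6], we consider only rotations in the chosen finite group.

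Several ingredients of our argument are known. Rotating a filter by interpolation appears in [8], and Kundu and Kondor [9] use interpolation kernels to build steerable layers. Points where rotated lattices nearly coincide form quasicrystals in the sense of Meyer [11]. Ochana and Lifshitz [10] study them for two square lattices at $45^\circ$. Our Lemma 1 is an instance of Perron's norm argument and the transference principle in Diophantine approximation [12], [13]. We prove it in the form needed here. Local polynomial reproduction [14] and lower bounds by functions vanishing at quadrature nodes [15] are standard. What is new is the use of these tools to design equivariant filters, together with the resulting optimal rates.

### 2.2 Prior Knowledge about Equivariance

Identify $\mathbb R^2$ with $\mathbb C$. Let $S$ be the group of $t$-th roots of unity, acting by multiplication. We assume $t\notin\{1,2,4\}$, since otherwise the grid is preserved and sampling is exactly equivariant. As in [1], a rotation $U\in S$ acts on an image $r$ and on a feature map $e$ by

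$$\pi_Ur(y)=r(U^{-1}y),\qquad \pi_Ue(y,A)=e(U^{-1}y,U^{-1}A).$$

The equivariance error of a layer $T$ on an input $f$ is $\|T\pi_Uf-\pi_UTf\|_\infty$.

Write $|f|_0=\sup|f|$. For $k\ge1$, let $|f|_k$ be the Lipschitz constant of $\nabla^{k-1}f$ in the operator norm. It equals $\sup\|\nabla^kf\|$ when $f\in C^k$. Put $\|f\|_k=\max_{j\le k}|f|_j$. These quantities are invariant under rigid motions. For a feature map we take the maximum over orientations.

## 3 Filter Parametrization Framework

**Filter banks.** Let $\Lambda=\mathbb Z[i]$ if $p$ is odd, and $\Lambda=\mathbb Z[i]+\frac{1+i}2$ if $p$ is even. With $R=(p+1)h/2$, the $p^2$ *taps* of a filter are

$$X=\{x\in h\Lambda:\ |\operatorname{Re}x|<R,\ |\operatorname{Im}x|<R\}.$$

A *bank* is a family $w=(w^A)_{A\in S}$ of real functions on $X$. Its unrotated filter is $w^1$, and we write $\|w^A\|_{\ell^1}=\sum_x|w^A(x)|$. Point sampling, as in [1], is the bank $w^A(x)=\varphi(A^{-1}x)$.

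**Mismatch of a tap.** For $z\in\mathbb C$ define

$$\delta(z)=\max_{A\in S}\operatorname{dist}(Az,\Lambda).$$

This function is 1-Lipschitz and at most $1/\sqrt2$. It is small when every rotated copy of $z$ lies near a grid point. For example, let $t=8$ and let $p$ be odd. A rotation by $45^\circ$ takes $(17,0)$ to within $0.03$ of $(12,12)$, so $\delta(17)<0.03$.

Let $n=\operatorname{lcm}(4,t)$, and let $2D$ be the Euler totient of $n$. Then $D\ge2$. Set

$$\kappa=\begin{cases}1/(D-1),&\text{if $p$ is odd or $t$ is a power of two},\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

The first lemma determines how densely points of small mismatch occur.

**Lemma 1.** *There are $c,C>0$, depending only on $t$, with the following properties.*

*(a) Distinct $x,x'\in\Lambda$ satisfy $\delta(x)+\delta(x')\ge c|x-x'|^{-\kappa}$.*

*(b) Every closed disc of radius $\rho\ge1$ contains a point $\beta\in\Lambda$ with $\delta(\beta)\le C\rho^{-\kappa}$.*

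The second lemma says that interpolation is more accurate near a tap.

**Lemma 2.** *Let $p\ge m\ge1$. There are $C_m\ge1$ and weights $\lambda_z:X\to\mathbb R$, measurable in $z$ for $|z|\le R$, such that for $1\le k\le m$,*

$$\Big|f(z)-\sum_{x\in X}\lambda_z(x)f(x)\Big|\le C_m\,h^{k-1}\operatorname{dist}(z,X)\,|f|_k. \tag{4}$$

*The weights are supported within $C_mh$ of $z$, and they satisfy $\|\lambda_z\|_{\ell^1}\le C_m$ and $\lambda_{iz}(ix)=\lambda_z(x)$. If $z\in X$, then $\lambda_z$ is the unit mass at $z$.*

**Proposed filters.** The idea is to move the mass of the filter to points of small mismatch before rotating it. Fix $m\le p$ and a real number $q\in[1,p]$. Let $\varphi$ be integrable and vanish outside $|z|\le R$.

Choose points $\xi_1,\dots,\xi_J$ in $|z|\le1/2$ at which interpolation by real polynomials in two variables of total degree less than $m$ is uniquely solvable. By continuity of the interpolation determinant, there is $\eta\in(0,1/2)$ such that this remains true when each point moves by at most $\eta$. The corresponding Lagrange polynomials are then uniformly bounded on $|z|\le4$. Put $q_0=20\max(\eta^{-1},C_m)$.

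If $q\le q_0$, define

$$w^A(x)=h^{-2}\int\varphi(z)\,\lambda_{Az}(x)\,dz. \tag{5}$$

If $q>q_0$, let $\ell=qh/20$, so that $C_mh<\ell<R/10$, and proceed in three steps.

*Step 1: cells.* Let $Y=\{y\in\ell\mathbb Z[i]:2\ell\le|y|\le R-2\ell\}$. Every point of the disc $|z|\le R$ is within $4\ell$ of $Y$: move it radially into $3\ell\le|z|\le R-3\ell$ and round. Partition the disc into measurable cells $V_y$, $y\in Y$, with $V_y$ within $4\ell$ of $y$.

*Step 2: nodes.* Apply Lemma 1(b) with $\rho=\eta\ell/h\ge1$ to choose nodes $b_{y,j}$ with

$$|b_{y,j}-y-\ell\xi_j|\le\eta\ell,\qquad \delta(b_{y,j}/h)\le Cq^{-\kappa}. \tag{6}$$

Here $C$ depends on $t$ and $m$. The nodes lie in $\ell\le|z|\le R-\ell$. Let $P_{y,j}$ be the Lagrange polynomials of $b_{y,1},\dots,b_{y,J}$.

*Step 3: weights.* Define

$$\mu_{y,j}=h^{-2}\int_{V_y}\varphi\,P_{y,j},\qquad w^A=\sum_{y,j}\mu_{y,j}\,\lambda_{Ab_{y,j}}. \tag{7}$$

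The map $\varphi\mapsto w$ is linear. It can be applied once to each basis function, for example to the Fourier basis of [1], and the coefficients can then be learned as before.

**Remark 1.** *For $q>q_0$ there is a smooth function $\varphi^\sharp$, supported in $|z|<R$ and depending linearly on $\varphi$, such that $w^A(x)=\varphi^\sharp(A^{-1}x)$ for all $A\in S$ and $x\in X$.*

Thus (7) is a parametrized filter in the sense of [1], with a basis that depends on the grid.

## 4 Equivariant Convolution Framework

### 4.1 Notations and Layers

The input, intermediate and output layers of [1] are

$$\begin{aligned}
\Psi r(y,B)&=\sum_{x\in X}w_{in}^B(x)\,r(y-x),\\
\Phi e(y,B)&=\sum_{A\in S}\sum_{x\in X}w_A^B(x)\,e(y-x,BA),\\
\Upsilon e(y)&=\sum_{B\in S}\sum_{x\in X}w_{out}^B(x)\,e(y-x,B),
\end{aligned}$$

where $w_{in}$, $w_A$ and $w_{out}$ are banks. At pixel positions these are ordinary discrete convolutions.

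As in [1], an array is rotated by rotating its underlying function and sampling again. For an output, the underlying function is given by the formulas above with $y\in\mathbb C$. Our upper bounds hold for all $y$. They do not include boundary padding, or the error of resampling an array from its pixel values alone.

For a bank $w$, put

$$L_w^Af=\sum_{x\in X}w^A(x)f(A^{-1}x).$$

Let $B'=U^{-1}B$ and $f(z)=r(U^{-1}y-B'z)$. Substitution gives

$$(\Psi\pi_Ur-\pi_U\Psi r)(y,B)=(L^B_{w_{in}}-L^{B'}_{w_{in}})f. \tag{8}$$

Similarly, with $f_A(z)=e(U^{-1}y-B'z,B'A)$ and $g_A(z)=e(U^{-1}y-Az,A)$,

$$\begin{aligned}
(\Phi\pi_Ue-\pi_U\Phi e)(y,B)&=\sum_{A\in S}(L^B_{w_A}-L^{B'}_{w_A})f_A,\\
(\Upsilon\pi_Ue-\pi_U\Upsilon e)(y)&=\sum_{A\in S}(L^{UA}_{w_{out}}-L^{A}_{w_{out}})g_A.
\end{aligned} \tag{9}$$

We therefore measure a bank by its equivariance error and by its accuracy as a discretization of $\varphi$:

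$$\mathcal E_k(w)=\max_{A,B}\sup_{\|f\|_k\le1}|L_w^Af-L_w^Bf|,\qquad
\mathcal A_k(w)=\max_A\sup_{\|f\|_k\le1}\Big|L_w^Af-h^{-2}\!\int\varphi f\Big|.$$

By (8), $\mathcal E_k$ is exactly the worst-case error of the input layer, and the worst case already occurs at the centre of rotation $y=0$. Taking a feature map with one nonzero orientation in (9) shows that $\mathcal E_k$ is also a lower bound for the other two layers.

Following [1], the sums carry no area factor $h^2$. The natural scale of the output is then

$$M=h^{-2}\|\varphi\|_{L^1},$$

and *relative* errors are errors divided by $M$.

### 4.2 Equivariance Error on the Discrete Domain

**Theorem 1.** *Let $1\le k\le m\le p$ and $1\le q\le p$. Let $\varphi$ be integrable and vanish outside $|z|\le R$. Each filter $w^A$ of the proposed bank has at most $C(p/q)^2$ nonzero taps and satisfies $\|w^A\|_{\ell^1}\le CM$. For all $A,B\in S$,*

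$$|L_w^Af-L_w^Bf|\le CM\,h^kq^{-\kappa}\,|f|_k, \tag{10}$$

$$\Big|L_w^Af-h^{-2}\!\int\varphi f\Big|\le CM\,(qh)^k\,|f|_k. \tag{11}$$

*In particular, suppose that the three layers are built in this way from filters bounded by $F_2$, and that $|r|_k,|e|_k\le H$. Then for every $U\in S$,*

$$\begin{aligned}
\|\Psi\pi_Ur-\pi_U\Psi r\|_\infty&\le CF_2H\,(p+1)^2h^kq^{-\kappa},\\
\|\Phi\pi_Ue-\pi_U\Phi e\|_\infty&\le CF_2H\,(p+1)^2h^kq^{-\kappa}\,t,\\
\|\Upsilon\pi_Ue-\pi_U\Upsilon e\|_\infty&\le CF_2H\,(p+1)^2h^kq^{-\kappa}\,t.
\end{aligned} \tag{12}$$

*The constant $C$ depends only on $t$ and $m$.*

The case $k=m=2$ is (2). For $q=1$ it recovers the order of (1) without $F_1,G_1,G_2$ or $H_2$.

To obtain a higher order, fix $R$ and take $q=p^{1-\theta}$ with $0<\theta<1$. On $C^2$ images the relative equivariance error is then $O(h^{2+\kappa(1-\theta)})$, and the relative accuracy is $O(h^{2\theta})$. On $C^m$ images the same filters have relative accuracy $O(h^{m\theta})$, which is at least second order once $m\ge2/\theta$.

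### 4.3 Optimality

From here on we fix $R=1$, so that $h=2/(p+1)$. The notation $\asymp$ means equality up to positive constant factors.

**Theorem 2.** *Let $k\ge1$, and let $\varphi\in L^1$ be nonzero and vanish outside the unit disc. There are $C_1,c_1>0$ such that, for $p\ge k$ and $C_1h^k\le\varepsilon\le c_1$,*

$$\inf\{\mathcal E_k(w):\ \mathcal A_k(w)\le\varepsilon M\}\ \asymp\ M\,h^{k+\kappa}\,\varepsilon^{-\kappa/k}. \tag{13}$$

*The infimum is over all banks. All constants depend only on $t$, $k$ and $\varphi$.*

Let $p\to\infty$ with fixed parity, and call a sequence of banks *convergent* if $\mathcal A_k/M\to0$. Theorem 2 has three consequences.

- If $\kappa>0$, every convergent sequence satisfies $\mathcal E_k/(Mh^{k+\kappa})\to\infty$, and the divergence can be arbitrarily slow. The supremum of the attainable orders is $k+\kappa$, and it is not attained.
- If $\kappa=0$, the optimal order is $k$. Even filter sizes are thus worse than odd ones whenever $t$ has an odd prime factor.
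- Point sampling of a fixed nonzero $C^2$ filter has $\mathcal A_2=O(Mh^2)$ by the midpoint rule. Hence $\mathcal E_2\asymp Mh^2$, and no sharper analysis of that rule can raise the order in (1).

**Table 1.** Supremum of the relative equivariance orders of convergent discretizations on $C^2$ images.

| Orientations $t$ | Point sampling [1] | All banks, odd $p$ | All banks, even $p$ |
|---|---|---|---|
| 8 | 2 | 3 | 3 |
| 3, 6, 12 | 2 | 3 | 2 |
| 16 | 2 | 7/3 | 7/3 |
| 5, 10, 20, 24 | 2 | 7/3 | 2 |
| 32 | 2 | 15/7 | 15/7 |

In learning there may be no prescribed filter $\varphi$, and the number of free parameters is then the relevant measure of expressive power. An *$N$-parameter family* is an $N$-dimensional linear space $W$ of banks on which $w\mapsto w^1$ is injective.

**Theorem 3.** *Let $p\ge k\ge1$. Let $N$ be at least 2 and at most the number of taps in the unit disc. Then*

$$\inf_W\ \sup_{0\ne w\in W}\frac{\mathcal E_k(w)}{\|w^1\|_{\ell^1}}\ \asymp\ h^k\Big(\frac{\sqrt N}{p}\Big)^{\kappa}, \tag{14}$$

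*where $W$ ranges over all $N$-parameter families and the constants depend only on $t$ and $k$. The upper bound is achieved by a family in which $w^1$ is an arbitrary filter on a suitable set of $N$ taps.*

For fixed $N$, the optimal order is exactly $k+\kappa$. A family with a fixed fraction of all $p^2$ degrees of freedom has order at most $k$.

### 4.4 Multi-layer Networks

Consider a network of fixed depth and width built from the three layers. It has a pointwise activation $\vartheta$ and biases shared across orientations. Its filters are fixed integrable functions on the unit disc. Use the proposed banks with $m=k$, multiplied by $h^2$ so that the gains stay bounded.

**Corollary 1.** *Let $k\in\{1,2\}$, $p\ge k$ and $1\le q\le p$. Assume that $\vartheta$ is Lipschitz and, if $k=2$, that $\vartheta'$ is Lipschitz too. For $\|r\|_k\le1$ and $U\in S$, the equivariance error of the network is at most $Ch^kq^{-\kappa}$, with $C$ independent of $p$, $q$ and $r$.*

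For ReLU and $t=8$, this gives every order below two on images that are merely Lipschitz. The next statement shows why the case $k=2$ excludes ReLU: the ReLU of a linear ramp already prevents any order above two.

**Proposition 1.** *Let $8\mid t$, let $U=e^{i\pi/4}$, and let $\varphi\ge0$ be as in Theorem 2. There is $c>0$, depending only on $\varphi$, with the following property. For every odd $p\ge3$ and every bank with $\mathcal A_2(w)\le cM$, some function $f_a(z)=\max(\operatorname{Re}z-a,0)$ with $|a|\le1$ satisfies*

$$|L_w^1f_a-L_w^Uf_a|\ge cMh^2/\log p.$$

## 5 Conclusion

When $p$ is odd or $t$ is a power of two, second order is a limit of point sampling and not of the square grid. Concentrating a filter where the rotated grids nearly coincide raises the order of equivariance, at a cost in accuracy or in the number of parameters. Theorems 2 and 3 determine both costs up to constant factors.

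These results are worst-case bounds, and their constants have not been optimized. We report no experiments and claim no gain for $5\times5$ filters. It remains to find the filter size at which the gain becomes visible in practice, to make the bounds uniform in $t$, and to determine the exact rate for ReLU networks.

## Appendix: Proofs

The constants $c,C$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### A. Proof of Lemma 1

**The case $\kappa=0$.** Here $p$ is even and $t$ has an odd prime factor $s$. The $s$ points $Az$ with $A^s=1$ sum to zero. Their nearest points in $\Lambda$ sum to a point of $\mathbb Z[i]+s\frac{1+i}2=\Lambda$, which has modulus at least $1/\sqrt2$. Hence $\delta(z)\ge1/(s\sqrt2)$ for every $z$, which gives (a). For (b), take the point of $\Lambda$ nearest to the centre of the disc.

**Facts used when $\kappa>0$.** Let $\zeta=e^{2\pi i/n}$, $K=\mathbb Q(\zeta)$ and $\mathcal O=\mathbb Z[\zeta]$. The Galois group $G$ of $K$ over $\mathbb Q(i)$ has $D$ elements. We use the following standard facts [16, Ch. I].

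- For $\alpha\in\mathcal O$, the trace $T\alpha=\sum_{\sigma\in G}\sigma\alpha$ and the norm $\prod_{\sigma\in G}\sigma\alpha$ lie in $\mathbb Z[i]$.
- The $\mathbb Q(i)$-bilinear form $T(\alpha\beta)$ on $K$ is nondegenerate.
- The map $\iota\alpha=(\sigma\alpha)_{\sigma\in G}$ embeds $\mathcal O$ as a full lattice in $\mathbb C^D$.
- By Minkowski's theorem, a convex body in $\mathbb C^D$ that is symmetric about $0$ and has volume greater than $4^D$ times the covolume of this lattice contains a nonzero lattice point.

**Part (a).** Put $v=x-x'\in\mathbb Z[i]\setminus\{0\}$ and $d=\delta(x)+\delta(x')$. Since $|v|\ge1$, we may assume $d<1/2$. Each $\zeta^j$ is a power of $i$ times an element of $S$, and $i\Lambda=\Lambda$. We can therefore write

$$\zeta^jv=z_j+\epsilon_j,\qquad z_j\in\mathbb Z[i],\quad|\epsilon_j|\le d.$$

Let $\alpha=\sum_{j=0}^{n-1}z_j\zeta^{-j}\in\mathcal O$. Then $|\alpha-nv|\le nd$, so $0<|\alpha|\le2n|v|$.

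If $\sigma\in G$ is not the identity, then $\sigma\zeta=\zeta^a$ with $a\not\equiv1\pmod n$. Thus

$$\sigma\alpha=v\sum_j\zeta^{(1-a)j}-\sum_j\epsilon_j\zeta^{-aj}=-\sum_j\epsilon_j\zeta^{-aj},$$

and $|\sigma\alpha|\le nd$. The norm of $\alpha$ is a nonzero Gaussian integer. Hence $1\le2n|v|(nd)^{D-1}$, which proves (a).

**Part (b).** We first find $\gamma_0\in K$ such that $T(\zeta^j\gamma_0)\in\Lambda$ for all $j$. For odd $p$, take $\gamma_0=0$. For even $p$, the number $n=t$ is a power of two. Then $\zeta^D=i$, and $1,\zeta,\dots,\zeta^{D-1}$ is a basis of $K$ over $\mathbb Q(i)$. By nondegeneracy we can prescribe $T(\zeta^j\gamma_0)=\frac{1+i}2$ for $0\le j<D$. The values for other $j$ are obtained by multiplying by powers of $i$, so they also lie in $\Lambda$.

For $\gamma\in\gamma_0+\mathcal O$ and $A\in S$ we now have $T(A\gamma)\in\Lambda$. Since every $\sigma A$ has modulus one,

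$$\delta(\gamma)\le\max_{A\in S}|T(A\gamma)-A\gamma|\le\sum_{\sigma\ne1}|\sigma\gamma|. \tag{15}$$

Let $b$ be the covering radius of $\iota\mathcal O$ in the maximum norm of $\mathbb C^D$, and put $\tau=\rho/(4b)$. The polydisc with radii $\tau,C\tau^{-\kappa},\dots,C\tau^{-\kappa}$ has volume $\pi^DC^{2(D-1)}$, independently of $\tau$. For $C$ large enough, Minkowski's theorem gives $0\ne u\in\mathcal O$ with

$$|u|\le\tau,\qquad|\sigma u|\le C\tau^{-\kappa}\quad(\sigma\ne1).$$

Let $y$ be the centre of the given disc. Consider the vector in $\mathbb C^D$ whose identity coordinate is $(y-\gamma_0)/u$ and whose other coordinates are $-\sigma\gamma_0/\sigma u$. Choose $\alpha\in\mathcal O$ with $\iota\alpha$ within $b$ of this vector. Then $\gamma=\gamma_0+u\alpha$ satisfies

$$|\gamma-y|\le\rho/4,\qquad|\sigma\gamma|\le bC\tau^{-\kappa}\quad(\sigma\ne1).$$

By (15), $\delta(\gamma)\le C\rho^{-\kappa}$. Let $\beta$ be a nearest point of $\Lambda$ to $\gamma$. Then $|\beta-\gamma|\le\delta(\gamma)\le1/\sqrt2$. It follows that $\delta(\beta)\le2\delta(\gamma)$ and $|\beta-y|\le\rho/4+1/\sqrt2\le\rho$. ∎

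### B. Proof of Lemma 2

Let $x_0$ be a nearest tap to $z$, so that $|z-x_0|\le\sqrt2h$. Choose an $m\times m$ block of consecutive taps containing $x_0$. Resolve all choices by a fixed ordering, which makes them measurable in $z$. Let $l_x$ be the tensor-product Lagrange polynomials of the block. Put $\lambda_z(x)=l_x(z)$ on the block and $\lambda_z(x)=0$ elsewhere. By scaling, $|l_x|\le C$ and $|\nabla l_x|\le C/h$ within $\sqrt2h$ of $x_0$.

The interpolation reproduces polynomials of total degree less than $m$. In (4) we may therefore replace $f$ by its remainder $g$ after Taylor expansion to degree $k-1$ at $x_0$. This remainder satisfies $|g(y)|\le|f|_k|y-x_0|^k$. In particular, $g(x_0)=0$ and

$$|g(z)|\le Ch^{k-1}|z-x_0|\,|f|_k.$$

For every other tap $x$ of the block, $l_x(x_0)=0$. Hence $|l_x(z)|\le C|z-x_0|/h$, while $|g(x)|\le Ch^k|f|_k$. Summing over the block proves (4).

Finally, replace $\lambda_z(x)$ by $\frac14\sum_{j=0}^3\lambda_{i^jz}(i^jx)$. Since $iX=X$, this preserves the other properties and gives $\lambda_{iz}(ix)=\lambda_z(x)$. ∎

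### C. Proof of Remark 1

The nodes lie in $\ell\le|z|\le R-\ell$, and $\ell>C_mh$. Each $w^A$ is therefore supported in $0<|x|<R$.

Prescribe $\varphi^\sharp(A^{-1}x)=w^A(x)$ on the finite set $\bigcup_AA^{-1}X$. At the origin all prescribed values are zero. If $A^{-1}x=B^{-1}x'\ne0$, then $B/A=x'/x$ is a root of unity in $\mathbb Q(i)$, hence a power of $i$. The symmetry in Lemma 2 then gives $w^B(x')=w^A(x)$. The prescription is thus consistent. Extend it by fixed smooth bumps with small disjoint supports around those points of the set that lie in the open disc. ∎

### D. Proof of Theorem 1

Applying (4) to $f(A^{-1}\cdot)$ at the point $Az$ gives

$$\Big|f(z)-\sum_x\lambda_{Az}(x)f(A^{-1}x)\Big|\le Ch^{k-1}\operatorname{dist}(Az,X)\,|f|_k. \tag{16}$$

Suppose first that $q\le q_0$. Since $\operatorname{dist}(Az,X)\le\sqrt2h$, integrating (16) against $h^{-2}|\varphi|$ gives

$$\Big|L_w^Af-h^{-2}\!\int\varphi f\Big|\le CMh^k|f|_k.$$

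Also $\|w^A\|_{\ell^1}\le C_mM$. All the claims about the bank follow, because $1\le q\le q_0$.

Now let $q>q_0$, and define the quadrature rule

$$Qf=\sum_{y,j}\mu_{y,j}f(b_{y,j}).$$

By (6) and the choice of $\eta$, we have $|P_{y,j}|\le C$ on $V_y$. Hence $\sum|\mu_{y,j}|\le CM$, which bounds $\|w^A\|_{\ell^1}$. There are at most $C(R/\ell)^2\le C(p/q)^2$ nodes, and each contributes to at most $C$ taps of $w^A$.

The operator $f\mapsto\sum_jf(b_{y,j})P_{y,j}$ reproduces polynomials of degree less than $m$. Taylor expansion at $y$ shows that its error on $V_y$ is at most $C\ell^k|f|_k$. Integrating against $h^{-2}|\varphi|$ gives

$$\Big|Qf-h^{-2}\!\int\varphi f\Big|\le CM\ell^k|f|_k. \tag{17}$$

Let $b$ be a node. Since $|Ab|\le R-\ell<R-h$, a nearest point of $h\Lambda$ to $Ab$ belongs to $X$. By (6), $\operatorname{dist}(Ab,X)\le h\delta(b/h)\le Chq^{-\kappa}$. Summing (16) over the nodes with weights $|\mu_{y,j}|$ gives

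$$|L_w^Af-Qf|\le CMh^kq^{-\kappa}|f|_k. \tag{18}$$

The rule $Q$ does not depend on $A$. Its larger error (17) therefore cancels between orientations, and (18) alone gives (10). Adding (17) and (18) gives (11).

If $|\varphi|\le F_2$, then $M\le\frac\pi4(p+1)^2F_2$. Inserting (10) into (8) and (9) proves (12). ∎

### E. A Lower Bound for Every Bank

The next lemma shows that the mismatches of different taps cannot cancel in the worst case.

**Lemma 3.** *For $h\le1$, every bank satisfies*

$$\mathcal E_k(w)\ge c\,h^k\sum_{x\in X}|w^1(x)|\,\delta(x/h),$$

*where $c>0$ depends only on $t$ and $k$.*

*Proof.* Fix a smooth function $\chi$ supported in the open unit disc, with $0\le\chi\le1$ and $\chi(0)=1$. Fix $A\in S$ and $z_0\in\Lambda$, and put

$$s_1(z)=\sin\big(\pi\operatorname{Re}(Az/h-z_0)\big),\qquad s_2(z)=\sin\big(\pi\operatorname{Im}(Az/h-z_0)\big).$$

Both functions vanish on $A^{-1}h\Lambda$. Since $|\sin\pi u|\ge2\operatorname{dist}(u,\mathbb Z)$, we have

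$$|s_1(z)|+|s_2(z)|\ge2\operatorname{dist}(Az/h,\Lambda).$$

Define

$$f(z)=c\,h^k\sum_{x\in X}\chi\Big(\frac{2(z-x)}h\Big)\sum_{j=1}^2\operatorname{sign}\big(w^1(x)s_j(x)\big)\,s_j(z).$$

The bumps have disjoint supports. Hence $|f|_j\le Cch^{k-j}$ for $j\le k$, and $\|f\|_k\le1$ when $c$ is small. Moreover $L_w^Af=0$, while

$$L_w^1f\ge2c\,h^k\sum_x|w^1(x)|\operatorname{dist}(Ax/h,\Lambda).$$

The right side is therefore at most $\mathcal E_k(w)$. Average this inequality over $A\in S$, and use $\sum_A\operatorname{dist}(Az,\Lambda)\ge\delta(z)$. ∎

### F. Proof of Theorem 2

We first show that there is $c_1\in(0,1]$ such that, for all $1\le q\le p$,

$$\mathcal A_k(w)\le c_1M(qh)^k\quad\Longrightarrow\quad\mathcal E_k(w)\ge cMh^kq^{-\kappa}. \tag{19}$$

Put $s=qh\le2$. Let $c_*$ be the constant of Lemma 1(a), and set

$$Z=\{x\in X:\ \delta(x/h)<\tfrac12c_*q^{-\kappa}\}.$$

By Lemma 1(a), distinct points of $Z$ are more than $s$ apart. (If $\kappa=0$, then $Z$ has at most one point.) Since $Z\subset[-1,1]^2$, it has at most $Cs^{-2}$ points, with an absolute constant $C$.

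Fix a smooth, compactly supported function $g$ with $|g|\le1$ and $\int\varphi g\ge\frac34\|\varphi\|_{L^1}$. For $0<\nu<1/2$, the discs of radius $\nu s$ about the points of $Z$ are disjoint and have total area at most $C\nu^2$. By absolute continuity of the integral, we can fix $\nu$, depending only on $\varphi$, so that the integral of $|\varphi|$ over these discs is at most $\frac14\|\varphi\|_{L^1}$. With $\chi$ as in Lemma 3, define

$$f(z)=g(z)\Big(1-\sum_{x\in Z}\chi\Big(\frac{z-x}{\nu s}\Big)\Big).$$

Then $|f|\le1$, $f$ vanishes on $Z$, and $h^{-2}\int\varphi f\ge M/2$. Also $\|f\|_k\le C_2s^{-k}$, where $C_2\ge1$ depends only on $k$ and $\varphi$.

Take $c_1=1/(4C_2)$. The hypothesis of (19) gives $L_w^1f\ge M/4$, and hence

$$\sum_{x\in X\setminus Z}|w^1(x)|\ge M/4.$$

Every tap outside $Z$ has mismatch at least $\frac12c_*q^{-\kappa}$. Lemma 3 now proves (19).

Let $C_1\ge1$ be a valid constant in Theorem 1 for $m=k$, and let $C_1h^k\le\varepsilon\le c_1$. Since $ph\ge1$, both of the numbers

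$$h^{-1}(\varepsilon/C_1)^{1/k}\qquad\text{and}\qquad h^{-1}(\varepsilon/c_1)^{1/k}$$

lie in $[1,p]$. Taking the first as $q$ in Theorem 1 gives the upper bound in (13). Taking the second as $q$ in (19) gives the lower bound. ∎

### G. Proof of Theorem 3

**Upper bound.** Put $\rho=p/(16\sqrt N)$. We claim that there is a set $Z$ of $N$ taps in the unit disc such that

$$\operatorname{dist}(Ab,X)\le Ch\rho^{-\kappa}\qquad(b\in Z,\ A\in S).$$

If $\rho<1$, any $N$ taps in the disc will do. If $\rho\ge1$, the disc $|z|\le p/4$ contains $N$ disjoint closed discs of radius $\rho$, centred on a square grid of spacing $3\rho$. Choose a point $\beta$ in each of them by Lemma 1(b), and let $Z$ consist of the points $h\beta$. A nearest point of $\Lambda$ to $A\beta$ has modulus at most $p/4+1<(p+1)/2$, so it lies in $h^{-1}X$. This proves the claim.

For $a\in\mathbb R^Z$, put $w^A=\sum_{b\in Z}a_b\lambda_{Ab}$. Then $w^1$ is $a$ extended by zero, so these banks form an $N$-parameter family. By (16), $\mathcal E_k(w)\le Ch^k\rho^{-\kappa}\|w^1\|_{\ell^1}$.

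**Lower bound.** Order the taps $x_1,x_2,\dots$ by increasing $\delta(x/h)$. By comparing areas, two of the points $x_1/h,\dots,x_N/h$ are within $Cp/\sqrt N$ of each other. Lemma 1(a) then gives

$$\delta(x_N/h)\ge c(\sqrt N/p)^\kappa.$$

Every $N$-parameter family contains a bank with $w^1\ne0$ and $w^1(x_1)=\dots=w^1(x_{N-1})=0$. Lemma 3, applied to this bank, gives the lower bound in (14). ∎

### H. Proof of Corollary 1

By Theorem 1, the normalized filters have $\ell^1$ norms bounded independently of $p$ and $q$. Each linear layer is thus bounded in each of the seminorms $|\cdot|_0,\dots,|\cdot|_k$. For the activation,

$$|\vartheta\circ u|_1\le|\vartheta|_1|u|_1,\qquad|\vartheta\circ u|_2\le|\vartheta|_2|u|_1^2+|\vartheta|_1|u|_2.$$

By induction, every feature map generated from $r$ has $|\cdot|_j\le C$ for $1\le j\le k$.

Let $e$ and $e'$ be the inputs to a linear layer $T$ when the network receives $r$ and $\pi_Ur$, respectively. By (8)–(10),

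$$\begin{aligned}
\|Te'-\pi_UTe\|_\infty&\le\|T(e'-\pi_Ue)\|_\infty+\|T\pi_Ue-\pi_UTe\|_\infty\\
&\le C\|e'-\pi_Ue\|_\infty+Ch^kq^{-\kappa}.
\end{aligned}$$

Biases and activations commute with $\pi_U$ and are Lipschitz. Induction over the layers completes the proof. ∎

### I. Proof of Proposition 1

Let $s_j$ be the sum of $w^1(x)$ over the column $\operatorname{Re}x=jh$, for $|j|\le(p-1)/2$. The function $g(z)=\frac12\sin^2(\operatorname{Re}z)$ has $\|g\|_2\le1$, vanishes on the central column, and satisfies $\int\varphi g>0$. If $\mathcal A_2(w)/M$ is small enough, testing the accuracy on $g$ gives

$$\sum_{j\ne0}|s_j|\ge cM.$$

The function $\Theta(a)=L_w^1f_a-L_w^Uf_a$ is piecewise linear, with knots in $h\mathbb Z\cup(h/\sqrt2)\mathbb Z$. For $j\ne0$, its slope jumps by $s_j$ at $jh$. No other knot is closer to $jh$ than $hd_j$, where

$$d_j=\operatorname{dist}(\sqrt2j,\mathbb Z)/\sqrt2\in(0,1).$$

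The second difference of $\Theta$ at $jh$ with step $hd_j$ therefore equals $s_jhd_j$. Consequently

$$|s_j|\,hd_j\le4\max_{|a|\le1}|\Theta(a)|.$$

For $j\ge1$ and every integer $l$ we have $|2j^2-l^2|\ge1$, so $\operatorname{dist}(\sqrt2j,\mathbb Z)\ge1/(4j)$. The numbers $\sqrt2j$ with $0\le j\le p$ are thus $1/(4p)$-separated modulo one. This gives $\sum_{0<|j|\le p}d_j^{-1}\le Cp\log p$. Summing the bounds on $|s_j|$, we obtain

$$cM\le Ch^{-1}\,p\log p\,\max_{|a|\le1}|\Theta(a)|.$$

Since $p\le2/h$, the proposition follows. ∎
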